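\documentclass{article}

\usepackage[letterpaper,textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kp}{\kappa^{+}}
\newcommand{\ks}{\kappa^{\pm}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\mse}{\operatorname{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Positive Patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Stochastic Patching Process describes an array by a few overlapping rectangular patches, each with a positive rate. We determine how much more parsimonious such a description can become if negative rates, or just one negative intercept, are allowed. A nonnegative array that is a signed sum of $K$ patches is a positive sum of $O(K\log K)$ patches in two dimensions, and of $O(K^{D/2})$ patches in each fixed dimension $D\ge3$. Both bounds are tight. In two dimensions there are matrices on which $o(K\log K)$ positive patches reduce the squared error of a single patch by at most a constant factor. We then let the positive model reorder the indices, as a relational model does. The order $K\log K$ remains necessary for exact representation, and the order $K^{D/2}$ remains necessary up to a polylogarithmic factor.
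\end{abstract}

%==========================================================
\section{Introduction}
%==========================================================

Block structures underlie many Bayesian models of relational data~\cite{kemp,miller,mondrian}. Such a model is judged partly by the number of blocks it needs, since each block brings parameters that have to be inferred. With this in mind, Fan, Li, Wang, Wang and Chen~\cite{spp} introduced the Stochastic Patching Process (SPP). It places overlapping rectangular patches on a $D$-dimensional array, and gives each entry the sum of the rates of the patches that cover it. Its main advantage over models that cut the array is parsimony.

One restriction is built into SPP. A rate is a waiting time divided by a volume, so it is positive. A patch can raise the intensity of a region but can never lower it. In one dimension this costs only a constant factor. In higher dimensions, the obvious way to remove negative rates from $K$ patches is to cut along all their sides, which can leave of order $K^D$ blocks.

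In this paper we find the true worst-case cost in every fixed dimension. It is $\Theta(K\log K)$ patches for $D=2$ and $\Theta(K^{D/2})$ patches for $D\ge3$ (Theorem~\ref{thm:main}). Up to a constant factor, signed rates are equivalent to positive rates together with one negative intercept. So, on nonnegative arrays, one extra scalar can reduce the number of patches from these orders to $K$, and no use of negative rates can save more.

The result is proved in three steps: (1) a polynomial-time procedure turns signed patches into positive ones; (2) a parity pattern shows that it is optimal for $D\ge3$; (3) a signed low-discrepancy point set shows that it is optimal for $D=2$. The first two steps adapt known tools. The third is the main difficulty, because the logarithm has to be collected from $\log K$ aspect ratios while a single patch can serve many of them. Both lower bounds also hold for approximate representation, at an error that is a constant fraction of the error of a single patch.

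A relational model infers the order of the rows and columns, and might use this freedom to avoid our examples. For matrices we give a further example, with very large entries, whose exact representation needs $\Omega(K\log K)$ positive patches in every order. For $D\ge3$ we show that reordering lowers the worst case by at most a polylogarithmic factor (Theorem~\ref{thm:reorder}). All results are asymptotic statements about representing intensities. The constants are not optimized, and we make no claim about posterior inference.

%==========================================================
\section{Preliminaries}
%==========================================================

\subsection{Patch Models}

Write $[N]=\{0,\dots,N-1\}$ and $X=[N_1]\times\dots\times[N_D]$. An array is a function $f:X\to\mathbb R$. A \emph{patch} $\Box\subseteq X$ is a product of $D$ nonempty intervals. We call
\begin{equation}\label{eq:sum}
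  \sum_{k=1}^{K} w_k\one_{\Box_k}
\end{equation}
a \emph{signed sum} if the rates $w_k$ are real, and a \emph{positive sum} if they are all positive. Let $\ks(f)$ be the least number of patches in a signed sum equal to $f$. For $f\ge0$, let $\kp(f)$ be the least number in a positive sum equal to $f$. We use $\ip fg=\sum_{x\in X}f(x)g(x)$, the associated norm $\|\cdot\|$, and $\mse(f,g)=\|f-g\|^2/|X|$. Implied constants depend only on $D$.

In SPP, a patch with cost $m_k>0$ has rate $m_k/|\Box_k|$. The relational model of~\cite{spp} scales these rates, adds them, and applies a fixed strictly increasing link. Its intensities are therefore positive sums, and every positive sum can occur when the budget is large enough. Thus $\kp(f)$ is the number of patches that SPP needs for the intensity $f$. The continuous version of SPP~\cite{rbp} keeps positive rates for relational data and uses signed rates for regression. The latent feature model of~\cite{miller} has signed weights.

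\subsection{Rectangle Decompositions}

Both quantities have been studied as optimization problems. Karloff, Korn, Makarychev and Rabani~\cite{karloff} show that computing $\ks$ is NP-hard, and approximate it within a factor $2.56$ for matrices. They also observe that the number of nonzero mixed differences determines it within a factor $4$. The quantity $\kp$ arises in radiotherapy planning, where it has a constant-factor approximation for $D=1$~\cite{bansal} and has been treated by integer programming for $D=2$~\cite{taskin}.

We know of no earlier work that determines the gap between the two for $D\ge2$. Two constructions come close. For $D=3$, a lower bound of order $K^{3/2}$ can be read from the complement of the interlocking rods in~\cite{py}. For $D=2$, a chain in the Bruhat order writes the difference of the rank matrices of two permutations as a positive sum. Ellenberg et al.~\cite{bruhat} use bit reversal on $n=2^m$ letters to find a Bruhat interval that is a hypercube of dimension $mn/2$. That result concerns decompositions of this special kind, whereas we must handle arbitrary patches and rates.

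\subsection{Borrowed Techniques}

Our upper bound follows Chan's algorithm for Klee's measure and depth problems~\cite{chan}. The weighted median cuts and the simplification of slabs are his. We observe that what the simplification discards is a short positive sum. The polynomial $(\sum_d\varepsilon_d-1)^2$, which we use for $D\ge3$, is a standard example separating degree from nonnegative degree, and rank from nonnegative rank~\cite{dewolf,fiorini,klw}.

Our first planar bound starts from the van der Corput set and Roth's method of orthogonal functions~\cite{roth,matousek}. That method does not distinguish positive from signed sums, so the test functions have to be modified. Our second planar bound sums an interleaving count over time scales, an idea taken from the partial-sums lower bound of P\u{a}tra\c{s}cu and Demaine~\cite{pd}. The proofs below are self-contained.

%==========================================================
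\section{Positive Patching} \label{sec:upper}
%==========================================================

We first note that all negative rates can be collected into one intercept.

\begin{proposition}\label{prop:intercept}
For every array $f$ there is a constant $\beta\ge0$ such that $f+\beta$ is a positive sum of at most $2D\,\ks(f)$ patches. Conversely, $\ks(f)\le\kp(f+\beta)+1$ for every constant $\beta$ with $f+\beta\ge0$.
\end{proposition}

Our question is therefore how many patches an SPP intensity can need after it is lowered by a constant. The lowered array must be nonnegative; we do not truncate it at zero.

For $z\in X$ let $O_z=\{x\in X:x_d\ge z_d\text{ for all }d\}$. Every array has a unique expansion $f=\sum_z c_z\one_{O_z}$, whose coefficients are the mixed backward differences of $f$. Call $z$ a \emph{corner} if $c_z\ne0$. A patch has at most $2^D$ corners, so $f$ has at most $2^D\ks(f)$.

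Let $C=C_1\times\dots\times C_D$ be a sub-array with interval sides, called a \emph{cell}. A \emph{ridge} of $C$ is a pair $(z,\{d,e\})$ with $d\ne e$, where $z$ is a corner, $O_z$ meets $C$, $z_d>\min C_d$ and $z_e>\min C_e$. The \emph{grid} $G_C$ is obtained by cutting $C$ between $x_d=z_d-1$ and $x_d=z_d$, for every ridge and each of its two coordinates $d$. The \emph{envelope} $f_C(x)$ is the minimum of $f$ on the block of $G_C$ that contains $x$. Given $f\ge0$, we produce positive patches as follows.

\begin{enumerate}
  \item Grow a tree of cells from the root $X$, which has depth $0$. For a cell $C$ at depth $t$:
  \begin{enumerate}
    \item Let $\rho_t(d)\in\{1,\dots,D\}$ be congruent to $d-t$ modulo $D$. Give the ridge $(z,\{d,e\})$ the weight $2^{(\rho_t(d)+\rho_t(e))/D}$. If $C$ has no ridge, it is a leaf.
    \item Otherwise take $d$ with $\rho_t(d)=1$. If no ridge involves $d$, give $C$ a single child equal to itself.
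    \item If some ridges involve $d$, choose a weighted median $s$ among their values $z_d$. The children are $C\cap\{x_d<s\}$ and $C\cap\{x_d\ge s\}$.
  \end{enumerate}
  \item For a cell $C$ with parent $\hat C$, let $\Delta_C=f_{\hat C}-f_C$ on $C$. At the root let $\Delta_X=f-f_X$. For each $d$ put $h_d(i)=\min\{\Delta_C(x):x\in C,\ x_d=i\}$. For each maximal interval $I\subseteq C_d$ on which $h_d$ is constant and positive, output the patch $\{x\in C:x_d\in I\}$ with that rate.
  \item Output each leaf $C$ with rate $\min_C f$, unless this rate is zero.
\end{enumerate}

The envelopes decrease along every branch. Each decrease is a sum of functions of one coordinate, and so needs few patches. This gives the following bound, proved in the Appendix.

\begin{proposition}\label{prop:upper}
Fix $D$, and let $f\ge0$ satisfy $\ks(f)\le K$, where $K\ge2$. The procedure runs in time polynomial in the size of the input and returns a positive sum equal to $f$. It uses $O(K)$ patches if $D=1$, $O(K\log K)$ if $D=2$, and $O(K^{D/2})$ if $D\ge3$. If $f$ is integer-valued, all rates are integers.
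\end{proposition}

Since $\ks\le\kp$, the procedure also approximates $\kp(f)$ for matrices within a factor $O(\log(2+\kp(f)))$.

%==========================================================
\section{Tightness} \label{sec:lower}
%==========================================================

In this section the order of the indices is fixed. We match Proposition~\ref{prop:upper} first for $D\ge3$ and then for $D=2$. Complete proofs are in the Appendix.

\subsection{Three or More Dimensions}

For a coloring $\varepsilon:[N]\to\{0,1\}$, an \emph{ascent} is a position $i$ with $\varepsilon(i)=0$ and $\varepsilon(i+1)=1$.

\begin{proposition}\label{prop:high}
For $d=1,\dots,D$, let $\varepsilon_d:[N_d]\to\{0,1\}$ have $r_d$ ascents, and let $f(x)=(\sum_d\varepsilon_d(x_d)-1)^2$. Every positive sum $g$ of at most $M$ patches satisfies
\[
  \|f-g\|^2\ \ge\ \frac{r_1\cdots r_D-M}{D+1}.
\]
\end{proposition}

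Take $N_d=2n$ and $\varepsilon_d(i)=i\bmod2$. Since $\varepsilon_d^2=\varepsilon_d$,
\begin{equation}\label{eq:expand}
  f=1-\sum_d\varepsilon_d+2\sum_{d<e}\varepsilon_d\varepsilon_e .
\end{equation}
Hence $\ks(f)\le1+Dn+\binom D2n^2\le D^2n^2$ for $D\ge2$, while $\kp(f)\ge n^D$. With $n^D/2$ positive patches the mean squared error is still at least $2^{-D-1}/(D+1)$, although the entries of $f$ are at most $(D-1)^2$.

\subsection{Two Dimensions}

For $D=2$ the parity pattern gives only a linear bound. Let $n=2^m$. For $t\in[n]$, let $\rev(t)$ be the number obtained by reversing the $m$ binary digits of $t$. Let $s(t)$ be $1$ or $-1$ according as $t$ has an even or odd number of ones. On $[n]^2$ define
\begin{equation}\label{eq:planar}
  f(x,y)=m+\sum_{t\in[n]}s(t)\,\one[x\ge t]\,\one[y\ge\rev(t)] .
\end{equation}
This is a signed sum of $n+1$ patches.

\begin{proposition}\label{prop:planar}
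Let $m\ge6$. The matrix~\eqref{eq:planar} has entries in $\{0,\dots,2m\}$, and the single patch $g\equiv m$ has $\mse(f,g)\le6m$. Every positive sum $g$ of at most $2^{-15}mn$ patches has $\mse(f,g)\ge2^{-24}m$.
\end{proposition}

The matrix oscillates on about $mn$ dyadic boxes of area $n$, spread over about $m$ aspect ratios. Given $g$, we place a test function on a constant fraction of these boxes. Large and small patches are then handled differently.

A patch of area $\lambda n$, with $\lambda$ large, affects only about $\log\lambda$ aspect ratios appreciably. Its effect is therefore small compared with its mass. By positivity the masses cannot cancel, so all large patches together have little effect.

A small patch may have a very high rate, so we make the test functions exactly orthogonal to it. In each box it affects, we erase either its rows or its columns, whichever is the smaller fraction of the box. These fractions decay geometrically away from the aspect ratio of the patch. Each small patch therefore costs only a constant number of boxes in total.

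\subsection{The Price of Positivity}

Let $\Phi_D(K)$ be the maximum of $\kp(f)$ over nonnegative $D$-dimensional arrays, of any size, with $\ks(f)\le K$. Proposition~\ref{prop:upper} bounds it from above. For the lower bounds, take the largest admissible $n$ in the two examples above, and take $K$ isolated entries when $D=1$. This proves our main result.

\begin{theorem}\label{thm:main}
For fixed $D$, as $K\to\infty$,
\[
  \Phi_D(K)=\begin{cases}
    \Theta(K), & D=1,\\
    \Theta(K\log K), & D=2,\\
    \Theta(K^{D/2}), & D\ge3.
  \end{cases}
\]
\end{theorem}

By Proposition~\ref{prop:intercept}, the same orders hold if the maximum is taken over nonnegative arrays that are a positive sum of $K$ patches minus a constant.

%==========================================================
\section{Application to Relational Modeling} \label{sec:rm}
%==========================================================

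In the relational model of~\cite{spp}, patches need only be contiguous after the rows and columns have been permuted. Accordingly, define $\Psi_D(K)$ like $\Phi_D(K)$, but with $\kp(f)$ minimized over separate permutations of the $D$ axes. Clearly $\Psi_D\le\Phi_D$. Reordering can help a great deal: sorting each axis by color reduces the parity pattern to at most $2^D$ patches. New examples are therefore needed.

\subsection{Binary Relations}

Let $n=2^m$ and $L=n^4$. Identify $[n]$ with the field of order $n$, and let $(\varphi_j,\chi_j)$, $j\in[L]$, list all ordered pairs of affine maps of this field, constant maps included. Put $\Lambda=5\,(n^5)!$. The rows are indexed by $t\in[n]$, and the columns by $(j,y)\in[L]\times[n]$ in lexicographic order. With inequalities referring to the integer order on $[n]$, define
\begin{equation}\label{eq:holes}
  f\bigl(t,(j,y)\bigr)=\one[y\ne\chi_j(t)]\ \sum_{k=0}^{t}\Lambda^{kL+j}\,\one[y\ge\varphi_j(k)] .
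\end{equation}
This is a positive sum of $n^5$ patches in which $n^5$ entries, the \emph{holes}, have been set to zero. So $f\ge0$ and $\ks(f)\le2n^5$.

\begin{proposition}\label{prop:holes}
Let $m\ge7$, and put the rows of~\eqref{eq:holes} in any order. Suppose $f=\sum_{\mu=1}^M w_\mu\one_{I_\mu\times Y_\mu}$, where $w_\mu>0$, each $I_\mu$ is an interval in that order, and each $Y_\mu$ is an arbitrary set of columns. Then $M\ge(m-6)\,n^5/576$.
\end{proposition}

Think of the new row order as time. A hole ends every positive patch that runs along its column. We show that, at every scale $r$ and for a quarter of the rows, $\Omega(Lr)$ patches of height at most $4r$ must pass through the row. Summing over the scales gives the logarithm. The matrix can be made square by adding zero rows, which does not affect the bound. Unlike Proposition~\ref{prop:planar}, this example needs exact representation and entries of very different magnitudes.

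\subsection{Higher-Order Relations}

For $D\ge3$ we use many colorings in different parts of the array, so that no order can sort more than a few of them.

\begin{proposition}\label{prop:highreorder}
Fix $D\ge3$, let $n$ be even and sufficiently large, and put $L=\lceil256D\ln n\rceil$. There is an array $f$ on $[Ln]^D$, with entries in $\{0,\dots,(D-1)^2\}$ and $\ks(f)\le D^2L^4n^2$, that has the following property. After any permutations of the axes, every positive sum $g$ of at most $\frac12(n/16)^D$ patches has $\mse(f,g)\ge16^{-D}/(4(D+1))$.
\end{proposition}

In Proposition~\ref{prop:holes}, take the largest power of two $n$ with $2n^5\le K$. In Proposition~\ref{prop:highreorder}, take $n$ of order $\sqrt K/\log^2K$. Together with Proposition~\ref{prop:upper}, they give the following result.

\begin{theorem}\label{thm:reorder}
As $K\to\infty$, $\Psi_2(K)=\Theta(K\log K)$. For fixed $D\ge3$, $\Psi_D(K)$ is $O(K^{D/2})$ and $\Omega(K^{D/2}/\log^{2D}K)$.
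\end{theorem}

%==========================================================
\section{Conclusion}
%==========================================================

We have determined how much parsimony a patch model loses by having only positive rates. In the worst case the loss is a factor of order $\log K$ for matrices and $K^{D/2-1}$ for fixed $D\ge3$, and one negative intercept recovers it. Two questions about reordering remain open: whether the polylogarithmic gap for $D\ge3$ is real, and whether a single matrix can need $\Omega(K\log K)$ positive patches when both reordering and approximation are allowed.

%==========================================================
\section*{Proof for Proposition~\ref{prop:intercept}}
%==========================================================

\begin{proof}
Classify the points outside a patch $\Box$ by the first coordinate in which they lie outside it, and by the side on which they do so. This partitions $X\setminus\Box$ into at most $2D$ patches. In a shortest signed sum for $f$, replace each negative term $-w\one_\Box$ by $w\one_{X\setminus\Box}-w$, and let $\beta$ be the total of these numbers $w$. For the converse, note that $X$ is itself a patch.
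\end{proof}

%==========================================================
\section*{Proof for Proposition~\ref{prop:upper}}
%==========================================================

\begin{proof}
\textbf{Size of the tree.} Let $W(C)$ be the total weight of the ridges of $C$. Each weight lies in $[1,4]$. So $C$ has at most $W(C)$ ridges, and $W_0=W(X)=O(K)$.

Let $C$ be an internal cell at depth $t$, and let $\rho_t(d)=1$. Every ridge of a child is a ridge of $C$. On passing to depth $t+1$, the value of $\rho$ at $d$ becomes $D$, and all its other values fall by one. So the weight of a ridge not involving $d$ is multiplied by $2^{-2/D}$, and the weight of a ridge involving $d$ is multiplied by $2^{1-2/D}$.

A ridge involving $d$ survives in the lower child only if $z_d<s$, and in the upper child only if $z_d>s$. Each of these two classes has at most half the weight of all ridges involving $d$. Hence every child $C'$ has $W(C')\le2^{-2/D}W(C)$.

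Internal cells have $W\ge1$, so their depth is at most $\frac D2\log_2W_0$. If there are any, then $D\ge2$ and
\begin{equation}\label{eq:treesum}
  \sum_{C\text{ internal}}W(C)\ \le\ W_0\sum_{0\le t\le\frac D2\log_2W_0}2^{t(1-2/D)}
  =\begin{cases}O(K\log K),&D=2,\\ O(K^{D/2}),&D\ge3.\end{cases}
\end{equation}

\textbf{One step.} Fix a cell $C$ and a corner $z$. If $z$ belongs to a ridge of $C$, then $G_C$ has a cut at $z_d$ for every $d$ with $z_d>\min C_d$. So $\one_{O_z}$ is constant on the blocks of $G_C$. If $z$ belongs to no ridge, then $\one_{O_z}$ depends on at most one coordinate within $C$. Thus on $C$
\[
  f(x)=f_*(x)+\sum_d\phi_d(x_d)
\]
for some functions $\phi_d$ and some $f_*$ that is constant on the blocks of $G_C$.

Suppose $C$ has parent $\hat C$. The split of $\hat C$, if there is one, is a cut of $G_{\hat C}$, and the ridges of $C$ are ridges of $\hat C$. So $C$ is a union of blocks of $G_{\hat C}$, and these blocks form a grid $G$ that refines $G_C$. For the root, let $G$ be the grid cut at all coordinates of all corners; it refines $G_X$, and $f$ is constant on its blocks. In both cases, $\Delta_C$ is the blockwise minimum of $f$ for $G$ minus its blockwise minimum for $G_C$.

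On a product of intervals, the minimum of $\sum_d\phi_d(x_d)$ is the sum of the separate minima. Let $\phi_d'(i)$ and $\phi_d''(i)$ be the minima of $\phi_d$ on the interval containing $i$ in the $d$th coordinate of $G$ and of $G_C$, respectively. Then
\[
  \Delta_C(x)=\sum_d(\phi_d'-\phi_d'')(x_d).
\]
Each summand is nonnegative and vanishes where $\phi_d$ is smallest. Hence $\phi'_d-\phi''_d$ is the function $h_d$ of Step~2, and the patches output for $C$ in that step add up to $\Delta_C\one_C$. Since $h_d$ is constant on the intervals of $G$, there are at most $D(W(\hat C)+1)$ such patches, or $D(2^DK+1)$ at the root.

\textbf{The total.} For $x\in X$, the cells containing $x$ form a path from the root to a leaf $C$. Along this path the values of $\Delta$ at $x$ telescope to $f(x)-f_C(x)$. A leaf has no ridge, so $f_C=\min_Cf\ge0$, which is what Step~3 adds. The output therefore sums to $f$.

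An internal cell $\hat C$ has at most two children. Each of them contributes at most $D(W(\hat C)+1)+1\le3D\,W(\hat C)$ patches. The root contributes $O(K)$, so the count follows from~\eqref{eq:treesum}. Every rate is an entry of $f$ or a difference of two entries. Finally, we may take $K\le\max(2,|X|)$, so the tree has polynomially many cells, and each is processed in polynomial time.
\end{proof}

%==========================================================
\section*{Proof for Proposition~\ref{prop:high}}
%==========================================================

\begin{proof}
Consider the $r_1\cdots r_D$ points $z$ for which every $z_d$ is an ascent of $\varepsilon_d$. Let $e_1,\dots,e_D$ be the unit vectors. For distinct ascents $i$ of one coloring, the pairs $\{i,i+1\}$ are disjoint. So the sets $\{z,z+e_1,\dots,z+e_D\}$ are pairwise disjoint. Also $f(z)=1$ and $f(z+e_d)=0$ for all $d$.

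At most $M$ of these points are the coordinatewise largest point of a patch of $g$. For any other $z$, every patch containing $z$ contains some $z+e_d$. By positivity, $g(z)\le\sum_dg(z+e_d)$, and hence
\[
  (f-g)(z)-\sum_d(f-g)(z+e_d)\ge1 .
\]
By the Cauchy--Schwarz inequality, the squared error on these $D+1$ entries is at least $1/(D+1)$. Now sum over $z$.
\end{proof}

%==========================================================
\section*{Proof for Proposition~\ref{prop:planar}}
%==========================================================

\begin{proof}
A dyadic interval is a set $\{u2^i,\dots,(u+1)2^i-1\}$. For a function $u$ and a set $I$, write $u(I)=\sum_{x\in I}u(x)$.

\textbf{Range and error of one patch.} Fix $x$. The set $\{0,\dots,x\}$ is a disjoint union of at most $m$ dyadic intervals of distinct lengths. Consider the one of length $2^i$, if present, and put $\ell=n/2^i$. As $t$ runs over it, $\rev(t)$ runs over the numbers $j\ell+c$, $j\in[2^i]$, for a fixed $c\in[\ell]$, and $s(t)=s(c)s(j)$. So this interval contributes
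\[
  S_i(y)=s(c)\sum_{j\in[2^i]}s(j)\,\one[y\ge j\ell+c]
\]
to $f(x,y)-m$. Since $s(2k)=s(k)=-s(2k+1)$, we have on $[n]$
\[
  S_i(y)=s(c)\sum_{0\le2k<2^i}s(k)\,\one\bigl[2k\ell+c\le y<(2k+1)\ell+c\bigr].
\]
Thus $|S_i|\le1$, which gives $0\le f\le2m$.

The partial sums of $s$ lie in $\{-1,0,1\}$, so $|S_i(J)|\le2n/2^i$ for every interval $J$. Also $S_i$ is a sum of at most $2^i$ interval indicators with signs. Hence $|\ip{S_i}{S_{i'}}|\le2n\,2^{i-i'}$ for $i\le i'$. Summing over the pairs $(i,i')$ gives $\sum_y(f(x,y)-m)^2\le6mn$. This proves $\mse(f,m)\le6m$.

\textbf{Central boxes.} For $2\le i\le m-2$, a \emph{box of level $i$} is a product $B=A\times A'$ of dyadic intervals in $[n]$ of lengths $a=2^i$ and $b=n/a$. The condition $t\in A$ fixes the top $m-i$ digits of $t$, and the condition $\rev(t)\in A'$ fixes the other $i$ digits. So $B$ contains exactly one point $(t_B,\rev(t_B))$.

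The position of this point within $B$ is $(t_B\bmod a,\ \rev(t_B)\bmod b)$. It takes every value in $[a]\times[b]$ once as $B$ ranges over the $n$ boxes of a level. Call $B$ \emph{central} if the position lies in $[a/4,3a/4)\times[b/4,3b/4)$. There are $(m-3)n/4\ge mn/8$ central boxes.

\textbf{Patches and boxes.} Let $g$ be a positive sum of $M\le2^{-15}mn$ patches. Say that an interval $I$ \emph{cuts} $A$ if $I\cap A$ is neither empty nor all of $A$. A patch $\Box=I\times J$ \emph{touches} $B=A\times A'$ if $I$ cuts $A$ and $J$ cuts $A'$. An interval cuts at most two dyadic intervals of each length, so a patch touches at most four boxes of each level. With $p=|I|$ and $q=|J|$, define
\[
  c(\Box,B)=\min\{1,\ p/a,\ q/b\}
\]
if $\Box$ touches $B$, and $c(\Box,B)=0$ otherwise. If $pq\le\lambda n$ with $\lambda\ge1$, then $q/b\le\lambda a/p$, and so
\begin{equation}\label{eq:cost}
  \sum_Bc(\Box,B)\le\sum_B\sqrt{c(\Box,B)}
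  \le4\sum_{i\in\mathbb Z}\min\Bigl\{1,\frac p{2^i},\frac{\lambda2^i}p\Bigr\}^{1/2}
  \le4(\log_2\lambda+8).
\end{equation}
For the last step, the terms with $2^i\ge p$ and those with $2^i\le p/\lambda$ each sum to at most $(1-2^{-1/2})^{-1}<3.5$, and at most $\log_2\lambda+1$ terms remain.

Call a patch of $g$ \emph{small} if $pq\le2^{22}n$, and \emph{large} otherwise. For a small patch the bound~\eqref{eq:cost} is $120$. Call a central box \emph{good} if $\sum_{\Box\text{ small}}c(\Box,B)\le1/16$. At most $16\cdot120M\le mn/16$ central boxes fail this condition, so at least $mn/16$ boxes are good.

\textbf{The test function.} Let $B=A\times A'$ be good. For each small patch $I\times J$ touching $B$, put $I\cap A$ into a set $Z\subseteq A$ if $p/a\le q/b$, and otherwise put $J\cap A'$ into a set $Z'\subseteq A'$. Since $c(\Box,B)<1$, we have $c(\Box,B)=p/a$ in the first case and $c(\Box,B)=q/b$ in the second. Hence $|Z|\le a/16$ and $|Z'|\le b/16$.

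Let $A_-$ and $A_+$ be the lower and upper halves of $A$, and set
\[
  u_B=\frac a2\left(\frac{\one_{A_+\setminus Z}}{|A_+\setminus Z|}-\frac{\one_{A_-\setminus Z}}{|A_-\setminus Z|}\right).
\]
Define $v_B$ in the same way from $A'$ and $Z'$. Both functions sum to zero. Their nonzero values have magnitude between $1$ and $\alpha=8/7$, and $\alpha^4<2$. Put
\[
  \psi_B(x,y)=s(t_B)\,u_B(x)\,v_B(y),\qquad F=\sum_{B\text{ good}}\psi_B .
\]

\textbf{Correlation with $f$.} Let $U(t)=\sum_{x\ge t}u_B(x)$ and $V(t)=\sum_{y\ge t}v_B(y)$. These vanish outside $A$ and $A'$, respectively, and $\psi_B$ is orthogonal to constants. So~\eqref{eq:planar} gives $\ip f{\psi_B}=U(t_B)\,V(\rev(t_B))$.

If $t_B\in A_+$, then by centrality $U(t_B)$ sums $u_B$ over at least $a/4$ points of $A_+$. If $t_B\in A_-$, then $U(t_B)=-\sum_{x<t_B}u_B(x)$ sums $-u_B$ over at least $a/4$ points of $A_-$. In both cases $U(t_B)\ge a/4-|Z|\ge a/8$. Likewise $V(\rev(t_B))\ge b/8$. Therefore
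\begin{equation}\label{eq:fF}
  \ip fF\ge\frac{mn}{16}\cdot\frac n{64}=2^{-10}mn^2 .
\end{equation}

\textbf{Correlation with $g$.} For $\Box=I\times J$ we have $\ip{\one_\Box}{\psi_B}=\pm u_B(I)\,v_B(J)$. This is zero unless $\Box$ touches $B$. It is also zero if $\Box$ is small, by the choice of $Z$ and $Z'$. If $\Box$ is large and touches $B$, its magnitude is at most $\alpha^2\min(p,a)\min(q,b)\le2n\,c(\Box,B)$. Apply~\eqref{eq:cost} with $\lambda=pq/n>2^{22}$. Since $(\log_2\lambda+8)/\lambda$ is decreasing,
\[
  |\ip{\one_\Box}F|\le8pq\,\frac{\log_2\lambda+8}{\lambda}\le2^{-14}pq .
\]
All rates of $g$ are positive, so summing over its patches gives
\begin{equation}\label{eq:gF}
  \ip gF\le2^{-14}\ip g{\one_X}.
\end{equation}
This is the only step that uses positivity.

\textbf{Norm of $F$.} There are at most $mn$ good boxes, and $\|\psi_B\|^2\le2n$ for each. Distinct boxes of the same level are disjoint.

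Fix a good box $B=A\times A'$. Consider the good boxes $\tilde B=\tilde A\times\tilde A'$ that meet $B$ and have $\tilde a=|\tilde A|<a$. Then $\tilde A$ lies in one half of $A$, and $\tilde A'\supset A'$. In particular $\tilde A$ determines $\tilde B$. On that half of $A$, $u_B$ is a constant multiple of $1-\one_Z$, and $u_{\tilde B}$ sums to zero. Hence $|\ip{u_B}{u_{\tilde B}}|\le\alpha|u_{\tilde B}(Z)|$. Also $|\ip{v_B}{v_{\tilde B}}|\le\alpha^2b$.

Order the intervals that make up $Z$ by their left ends, and remove from each the union of the earlier ones. This writes $Z$ as a disjoint union of possibly empty intervals $Z_\Box$, one for each contributing patch, with $|Z_\Box|\le p=a\,c(\Box,B)$. For each $\tilde a$, the sum $u_{\tilde B}(Z_\Box)$ vanishes except for the at most two $\tilde A$ that $Z_\Box$ cuts. For those, its magnitude is at most $\alpha\min(p,\tilde a)\le\alpha\sqrt{p\tilde a}$. The sum of $\sqrt{\tilde a}$ over powers of two below $a$ is less than $2.5\sqrt a$. Therefore
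\[
  \sum_{\tilde B}|\ip{\psi_B}{\psi_{\tilde B}}|
  \le5\alpha^4\,b\sum_{\Box\text{ contributing}}\sqrt{pa}
  \le10n\sum_{\Box\text{ small}}\sqrt{c(\Box,B)} .
\]
Summing over $B$ and using~\eqref{eq:cost} once more,
\begin{equation}\label{eq:norm}
  \|F\|^2\le2mn^2+2\cdot10n\cdot120M\le3mn^2 .
\end{equation}

\textbf{The error of $g$.} Let $E=\|f-g\|/n$, so that $\mse(f,g)=E^2$. We may assume $E\le m$. Then $\ip g{\one_X}\le\ip f{\one_X}+En^2\le3mn^2$. By~\eqref{eq:fF}, \eqref{eq:gF} and~\eqref{eq:norm},
\[
  2^{-11}mn^2\le\ip{f-g}F\le En\cdot\sqrt{3m}\,n .
\]
Hence $E^2\ge2^{-22}m/3\ge2^{-24}m$.
\end{proof}

%==========================================================
\section*{Proof for Proposition~\ref{prop:holes}}
%==========================================================

\begin{proof}
We name rows by their labels in~\eqref{eq:holes}. The words ``consecutive'', ``side'' and ``between'' refer to the new order.

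Fix a power of two $r$ with $32\le r\le n/4$, and split the rows into \emph{windows} of $4r$ consecutive rows. In a window $W$, let $a$ be the smallest label. Call $b\in W$ \emph{usable} if $b\ge a+r$ and $W$ has at least $r$ rows on each side of $b$. The first condition excludes at most $r$ rows and the second excludes $2r$. So at least $n/4$ rows are usable in all. For a usable $b\in W$, let $\mathcal M_b=\{\mu:b\in I_\mu\subseteq W\}$. We claim that
\begin{equation}\label{eq:claim}
  |\mathcal M_b|\ge Lr/18 .
\end{equation}

\textbf{Choosing columns.} Let $S$ be a set of $r$ rows of $W$ on the side of $b$ opposite to $a$. Let $T=\{b-r+1,\dots,b\}$; all these labels exceed $a$. Divide the range $[n]$ of $y$ into $r$ equal intervals. For $j\in[L]$, call such an interval \emph{full} if its lower half meets $\varphi_j(T)$ and its upper half meets $\chi_j(S)$.

For uniformly random $j$, the maps $\varphi_j$ and $\chi_j$ are independent, and each has uniform, pairwise independent values. The number of $k\in T$ with $\varphi_j(k)$ in a given half has mean $1/2$ and second moment at most $3/4$. So it is positive with probability at least $(1/2)^2/(3/4)=1/3$. The same holds for $S$ and $\chi_j$. Hence there are at least $Lr/9$ pairs consisting of an index $j$ and a full interval.

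For each pair choose a column $c=(j,y)$ with $y\in\chi_j(S)$ in the upper half, and a label $k_c\in T$ with $\varphi_j(k_c)$ in the lower half. Discard $c$ if $y=\chi_j(b)$, which happens at most once for each $j$. The set $\mathcal C$ of remaining columns satisfies
\[
  Lr/18\le L(r/9-1)\le|\mathcal C|\le n^5 .
\]
Each column in $\mathcal C$ has a hole in a row of $S$, and has no hole in row $b$.

\textbf{Using the holes.} Let $c\in\mathcal C$ have a hole in row $z\in S$, and suppose term $\mu$ covers the entry $(b,c)$. By positivity, $z\notin I_\mu$. Since $b$ lies between $a$ and $z$, either $a\in I_\mu$, or $I_\mu$ lies between $a$ and $z$ and so $\mu\in\mathcal M_b$. Therefore
\begin{equation}\label{eq:approx}
  f(b,c)=\sum_{\mu\in\mathcal M_b}w_\mu\one[c\in Y_\mu]+\delta_c,
  \qquad0\le\delta_c\le f(a,c)\le2\Lambda^{(a+1)L-1}.
\end{equation}

\textbf{Linear independence.} Suppose $|\mathcal M_b|<|\mathcal C|$, and put $\Gamma=(n^5)!$, so that $\Lambda=5\Gamma$. Then some nonzero integer vector $(\xi_c)_{c\in\mathcal C}$ satisfies $\sum_c\xi_c\one[c\in Y_\mu]=0$ for all $\mu\in\mathcal M_b$. By Cramer's rule, its nonzero entries can be taken to be, up to sign, minors of order less than $|\mathcal C|$ of a $0$--$1$ matrix. So $\sum_c|\xi_c|\le|\mathcal C|!\le\Gamma$, and~\eqref{eq:approx} gives
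\begin{equation}\label{eq:smallsum}
  \Bigl|\sum_c\xi_cf(b,c)\Bigr|\le2\Gamma\Lambda^{(a+1)L-1}.
\end{equation}
On the other hand, \eqref{eq:holes} gives
\[
  \sum_c\xi_cf(b,c)=\sum_{k\le b}\sum_{j\in[L]}\zeta_{k,j}\Lambda^{kL+j},
  \qquad
  \zeta_{k,j}=\sum_{\substack{y:\ (j,y)\in\mathcal C\\ y\ge\varphi_j(k)}}\xi_{(j,y)} .
\]
The exponents $kL+j$ are distinct, and the $\zeta_{k,j}$ are integers of magnitude at most $\Gamma$.

Choose $c=(j,y)$ with $\xi_c\ne0$ and with $y$ as large as possible for this $j$. The other columns $(j,y')\in\mathcal C$ with $y'\ge\varphi_j(k_c)$ come from higher intervals, so $\xi$ vanishes on them. Thus $\zeta_{k_c,j}=\xi_c\ne0$. Since $k_c>a$, the largest exponent $e$ with a nonzero coefficient is at least $(a+1)L$. Hence
\[
  \Bigl|\sum_c\xi_cf(b,c)\Bigr|\ge\Lambda^e-2\Gamma\Lambda^{e-1}=3\Gamma\Lambda^{e-1}\ge3\Gamma\Lambda^{(a+1)L-1}.
\]
This contradicts~\eqref{eq:smallsum}, and proves~\eqref{eq:claim}.

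\textbf{Summing over scales.} A term $\mu$ belongs to $\mathcal M_b$ only if $b\in I_\mu$ and $|I_\mu|\le4r$. Sum~\eqref{eq:claim} over the usable rows and divide by $r$ to obtain
\[
  \sum_{\mu:\ |I_\mu|\le4r}\frac{|I_\mu|}r\ \ge\ \frac{nL}{72}.
\]
Now add these inequalities for the $m-6$ values $r=2^5,\dots,2^{m-2}$. The contributions of a fixed $\mu$ form a geometric series with ratio $1/2$ and first term at most $4$, so they total at most $8$. Therefore $8M\ge(m-6)n^5/72$.
\end{proof}

%==========================================================
\section*{Proof for Proposition~\ref{prop:highreorder}}
%==========================================================

\begin{proof}
\textbf{The colorings.} Choose colorings $\chi_j:[n]\to\{0,1\}$, $j\in[L]$, independently and uniformly. Call a coloring \emph{poor} for an order of $[n]$ if it has fewer than $n/16$ ascents in that order.

Split a fixed order into $n/2$ consecutive pairs. Each pair gives an ascent with probability $1/4$, independently. By the Chernoff bound, a coloring is poor with probability at most $e^{-n/64}$. So the probability that some order has at least $L/(2D)$ poor colorings is at most
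\[
  n!\,2^L\exp\bigl(-nL/(128D)\bigr)\le2^Ln^{-n},
\]
which is less than $1$ for large $n$. Fix colorings for which no order has that many.

\textbf{The array.} Index each axis by $x_d=(j_d,y_d)\in[L]\times[n]$ in lexicographic order, and read $d+1$ cyclically. Put
\[
  \varepsilon_d(x)=\chi_{j_{d+1}}(y_d),\qquad f=\Bigl(\sum_d\varepsilon_d-1\Bigr)^2 .
\]
Fixing $j_d$, $y_d$ and $j_{d+1}$ defines a patch, so $\varepsilon_d$ is a sum of at most $L^2n$ patches. The intersection of two patches is a patch or is empty, so $\varepsilon_d\varepsilon_e$ is a sum of at most $L^4n^2$ patches. By~\eqref{eq:expand}, $\ks(f)\le D^2L^4n^2$.

\textbf{The error.} Permute the axes, and let $g$ be a positive sum of $M\le\frac12(n/16)^D$ patches in the new orders. For $\mathbf j\in[L]^D$, let $X_{\mathbf j}=\prod_d(\{j_d\}\times[n])$, with the induced order on each axis. These sets partition the array. On each of them, $g$ is a positive sum of at most $M$ patches, and $f$ has the form of Proposition~\ref{prop:high}.

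Take $\mathbf j$ uniformly at random. The order on axis $d$ of $X_{\mathbf j}$ depends only on $j_d$, while its coloring depends only on $j_{d+1}$. So the coloring is poor with probability at most $1/(2D)$. Hence at least half of the sets $X_{\mathbf j}$ have at least $n/16$ ascents on every axis. By Proposition~\ref{prop:high}, each of these contributes squared error at least $(n/16)^D/(2(D+1))$. Adding the contributions and dividing by $(Ln)^D$ gives the stated bound.
\end{proof}

\end{document}
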